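# Limits of Dynamic Pricing with Endogenous Price Ranges and a Misspecified Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Nambiar, Simchi-Levi and Wang (2016) study pricing over $N$ periods when demand is linear in price and the optimal price always lies in an admissible range. They allow two sources of endogeneity, ranges correlated with the demand noise and nonlinear feature effects, and state an $O(\sqrt N)$ regret bound against the best linear model. We show that when both sources are present, every policy has worst-case regret linear in $N$.

We then determine the minimax regret. Suppose that the range shifts the conditional mean of the noise by at most $\rho$, and that the optimal price is an $s$-Hölder function of $m$ features within root-mean-square distance $\eta$ of an affine function. For fixed $m$ and $s$, the minimax regret against the best linear model is
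$$\Theta\big(\sqrt N+N\rho\min\{\rho,\eta,N^{-s/m}\}\big).$$
Against the true optimal price, for fixed $\rho,\eta>0$ and $0<s<m/2$, endogenous ranges raise the exponent from $m/(2s+m)$ to $1-s/m$. The upper bounds assume bounded conditional second moments and known horizon and class parameters. They are not computationally efficient.

**Keywords:** dynamic pricing; endogeneity; misspecification; minimax regret.

## 1 Introduction

The range of prices that a seller may charge is often set by people who know something about demand that is missing from the data. The seller's demand model is also rarely exact. Nambiar, Simchi-Levi and Wang [NSW16] observe that each of these facts can make price endogenous. Their Random Price Shock (RPS) algorithm estimates price sensitivity from independent price perturbations. They state that it has regret $O(\sqrt N)$ against the best linear model, for any bounded feature effect and any correlation between ranges and noise, provided that the true optimal price is admissible.

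Random shocks address the estimation problem. However, a price that is correlated with the noise also changes expected revenue directly, and the analysis in [NSW16] omits this term. This paper determines how large the term must be. A suitable policy keeps the regret at $O(\sqrt N)$ if the ranges carry no hidden information, or if the linear model is correct. If neither holds, the regret depends on the complexity of the true demand function, even though the benchmark is linear.

### 1.1 Literature Review

Our model is that of [NSW16], later published in revised form as [NSW19]. All statements about this work refer to the 2016 manuscript. The $\Omega(\sqrt N)$ lower bound without features is due to [KZ14].

The closest minimax result is that of Bu, Simchi-Levi and Wang [BSW22]. For demand that is linear in price and Hölder in the features, with a fixed price interval, they obtain the rate $\sqrt N+N^{m/(2s+m)}$ against the true optimal price, up to logarithmic factors. We recover this rate when $\rho=0$ and show that endogenous ranges can change its exponent. Recent semiparametric results such as [CDFW26, GZMZ26] address a different difficulty, namely an unknown shape of demand in price.

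The exponent $1-s/m$ is familiar from adversarial online regression [RS14]. Here it arises with independent and identically distributed data. Our upper bounds borrow several ideas:

- Price sensitivity is estimated from random shocks, as in [NSW16].
- The weight update combines the product rule of [CMS07] with a quadratic correction in the spirit of [Cat12].
- Lemma 5 uses the relaxation method of [RSS12]. It is also inspired by the Steiner point analysis of nested convex body chasing [BKL+20].
- Lemma 6 adapts the entropy potential of [DMM26] from exact labels to intervals.

### 1.2 Overview of Contributions

Section 2 shows that RPS can have regret $\Omega(N^{3/4})$ in a correctly specified model, so Theorem 1 of [NSW16] does not hold as stated. Section 3 shows that no policy achieves the guarantee in their Theorem 2, and then gives the minimax regret for both benchmarks, with no logarithmic gap. Three special cases follow. The value $s=0$ means that no smoothness is assumed.

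| Setting | Against the best linear model | Against the true optimal price |
|---|---|---|
| $\eta=0$, any $\rho$ | $\sqrt N$ | $\sqrt N$ |
| $\rho=0$, fixed $\eta>0$ | $\sqrt N$ | $\sqrt N+N^{m/(2s+m)}$ |
| fixed $\rho,\eta>0$ | $\sqrt N+N^{1-s/m}$ | $\sqrt N+N^{1-s/m}$ |

Section 4 gives the matching policies. Their main ingredient is a way of moving prices into the admissible range while limiting their reaction to that range. When only one source of endogeneity is present, the regret against the best linear model is $O(\sqrt N+m\log N)$, with no dependence on the eigenvalues of the feature covariance.

### Notations

We write $\mathrm{Proj}(p,I)$ for the point of the interval $I$ nearest to $p$, and $\asymp$ for equality up to constant factors. For a function class $\mathcal U$, let $\mathcal N(\mathcal U,t)$ be the least number of sets of sup-norm diameter at most $t$ that cover $\mathcal U$. Its sequential Rademacher complexity is
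$$\mathfrak R_N(\mathcal U)=\sup_{\mathbf x}\ \mathrm E\sup_{h\in\mathcal U}\sum_{j=1}^N\xi_jh(\mathbf x_j).$$
Here the $\xi_j$ are independent fair signs, and each point $\mathbf x_j$ is a function of $\xi_1,\dots,\xi_{j-1}$. Constants $c,C>0$ may change from line to line.

## 2 Model

In period $i=1,\dots,N$, the seller observes a feature vector $x_i\in\mathcal X=[-1,1]^m$, where $m\ge1$, and a range $I_i=[\underline p_i,\bar p_i]\subseteq[0,1]$. She chooses $p_i\in I_i$ and observes $d_i=D_i(p_i)$, where
$$D_i(p)=bp+f(x_i)+\epsilon_i .$$
Both $b$ and $f$ are unknown. We write $\beta=-b$ and assume $\beta\in[\underline b,\bar b]$, with $0<\underline b<\bar b$. The features are i.i.d., and $(1,x_i)$ has a positive definite second moment matrix.

The true optimal price is $u(x)=f(x)/(2\beta)$, which we assume takes values in $[0,1]$. Put $u_i=u(x_i)$. As in [NSW16], this price is always admissible:
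$$u_i\in I_i\quad\text{almost surely.}$$

Let $\mathcal F_i$ be generated by all features, ranges, noises and prices through period $i$, and let $\mathrm E_i=\mathrm E[\,\cdot\mid\mathcal F_{i-1},x_i,I_i]$. For some $\sigma>0$ and $\rho\in[0,\sigma]$, we assume
$$\mathrm E[\epsilon_i\mid\mathcal F_{i-1},x_i]=0,\qquad \mathrm E_i[\epsilon_i^2]\le\sigma^2,\qquad |\mathrm E_i[\epsilon_i]|\le\rho. \tag{1}$$
The first two conditions are conditional versions of the moment assumptions in [NSW16]. The third measures the hidden information in the range, and it is automatic when $\rho=\sigma$.

The price of the best linear model is $p_i^*=\ell^*(x_i)$, where $\ell^*$ is the least squares affine fit to $u$. We assume that the coefficient vector of $\ell^*$ has $\ell_1$ norm at most $B$, where $B\ge1$. We measure misspecification by a number $\eta\in[0,1]$ such that
$$\mathrm E[(u_i-p_i^*)^2]\le\eta^2 .$$

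Finally, fix $L\ge1$. For $s>0$, let $k=\lceil s\rceil-1$. The class $\mathcal U_s$ consists of the functions $\mathcal X\to[0,1]$ whose derivatives of order at most $k$ are bounded by $L$, and whose derivatives of order $k$ are $(s-k)$-Hölder with constant $L$. The class $\mathcal U_0$ consists of all measurable functions $\mathcal X\to[0,1]$. We denote by $\mathcal I(\rho,\eta,s)$ the set of instances that satisfy the assumptions above with $u\in\mathcal U_s$.

### 2.1 Pricing Policies and Regret

A policy chooses $p_i\in I_i$ using $x_i$, $I_i$, all earlier observations including ranges, and independent randomization. We consider
$$R(N)=\sum_{i=1}^N\mathrm E[p_i^*D_i(p_i^*)-p_iD_i(p_i)],\qquad \tilde R(N)=\sum_{i=1}^N\mathrm E[u_iD_i(u_i)-p_iD_i(p_i)].$$
The first is the regret defined in [NSW16]. The second uses the true optimal price as its benchmark.

### 2.2 The Revenue Effect of Endogeneity

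Since $pD_i(p)=\beta u_i^2-\beta(p-u_i)^2+p\epsilon_i$, we have
$$\tilde R(N)=\sum_i\mathrm E\big[\beta(p_i-u_i)^2+(u_i-p_i)\epsilon_i\big],\qquad R(N)=\tilde R(N)-\beta\sum_i\mathrm E[(p_i^*-u_i)^2]. \tag{2}$$
The term $\mathrm E[(u_i-p_i)\epsilon_i]$ need not vanish, because $p_i$ depends on $I_i$. It is missing from Eq (9) of [NSW16], and from the projection step in the proof of their Theorem 2.

The omission matters even when the model is correct. Take $b=-1$ and $f\equiv1$, and let $\epsilon_i=\pm\rho$ with equal probabilities. Let $I_i=[\frac12,1]$ when $\epsilon_i<0$, and $I_i=[0,\frac12]$ otherwise. The regret in period $i$ is then $(p_i-\frac12)^2+\rho|p_i-\frac12|$.

For $i\ge256$, RPS places its greedy price at least $i^{-1/4}$ inside the range and adds a mean-zero shock. Its regret is therefore at least $\rho\sum_{i=256}^Ni^{-1/4}=\Omega(\rho N^{3/4})$. Section 4 shows that a different policy avoids this loss.

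## 3 Minimax Regret

### 3.1 An Impossibility Result

**Theorem 1.** *For every $N$ and every policy, there is an instance with $m=1$ and $b=-1$ on which $R(N)\ge N/400$. The instance has the following properties, all of which may be disclosed to the seller.*

- *The triples $(x_i,I_i,\epsilon_i)$ are i.i.d., $x_i$ is uniform, and $\epsilon_i=\pm0.3$ is independent of $x_i$.*
- *We have $0.9\le f\le1.1$, and demand is nonnegative at all admissible prices.*
- *Only three ranges occur, and $u_i$ is at least $1/40$ from both ends of its range.*
- *The best linear demand model is $1-p$.*

In the construction, the optimal price is slightly above or below $\frac12$, according to a fine pattern in the features. When the noise points in the same direction as this deviation, the range is wide and reveals nothing. When the noise points the other way, the range forces the seller to follow the deviation.

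A clairvoyant follows the deviation in both cases, so her gains and losses from the noise cancel. The seller bears the losses and cannot collect the gains.

These instances satisfy the assumptions of Theorem 2 in [NSW16]. The hard function $f$ depends on $N$, but the constant asserted in that theorem depends on $f$ only through bounds that are fixed here. Hence no algorithm has the asserted guarantee. The benchmark $p_i^*$ sometimes lies outside the range, as that theorem permits. Theorem 4(a) below shows that this is necessary for such an example.

### 3.2 Matching Upper and Lower Bounds

**Theorem 2.** *Fix $s\ge0$ and $m,L,B,\sigma,\underline b,\bar b$. Uniformly over $N\ge1$, $\rho\in[0,\sigma]$ and $\eta\in[0,1]$,*
$$\inf_{\pi}\sup_{\mathcal I(\rho,\eta,s)}R(N)\asymp\sqrt N+N\rho\min\{\rho,\eta,N^{-s/m}\}, \tag{3}$$
$$\inf_{\pi}\sup_{\mathcal I(\rho,\eta,s)}\tilde R(N)\asymp\sqrt N+N\rho\min\{\rho,\eta,N^{-s/m}\}+N\min\{\eta^2,N^{-2s/(2s+m)}\}. \tag{4}$$
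*The policies $\pi$ may depend on $N$, $\rho$, $\eta$ and the fixed parameters. The lower bounds use only instances with i.i.d. triples $(x_i,I_i,\epsilon_i)$.*

For fixed $\rho,\eta>0$, regret $O(\sqrt N)$ is thus attainable if and only if $s\ge m/2$. In this regime the two benchmarks have the same minimax rate, so settling for the linear benchmark does not improve the rate.

The endogeneity term is not an artifact of an inadmissible benchmark. In the instances that produce it, $u_i$ is the best admissible price in every period, even for a seller who observes $\epsilon_i$ in advance.

**Comparison with [BSW22].** Consider Lipschitz feature effects with $m=4$. With a fixed price interval, the minimax regret against the true optimal price has order $N^{2/3}$. With ranges that always contain the optimal price but are correlated with the noise, it has order $N^{3/4}$.

## 4 Penalized Aggregation Algorithm

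By (1), a number computed before $I_i$ is revealed is uncorrelated with $\epsilon_i$. If the final price differs from that number by $\mu$, the covariance term in (2) is at most $\rho\,\mathrm E[\mu]$. We therefore look for prices that are both accurate and nearly determined in advance.

An *adviser* is a deterministic rule that sees only features and ranges. In period $i$, it announces a *forecast* $g_i\in[0,1]$ after seeing $x_i$ but before seeing $I_i$. It then sees $I_i$ and announces a *quote* $q_i\in I_i$. Given $K$ advisers, we write $g_{i,k}$ and $q_{i,k}$ for their outputs, and call $\mu_{i,k}=|q_{i,k}-g_{i,k}|$ the *revision*.

**Algorithm 1.** Set $G=1+(\bar b+\sigma)/\underline b$, $\alpha=1/(12G^2)$ and $\nu=\rho/\underline b$. Initialize $J=0$ and $W_{1,k}=1$ for all $k$. In each period $i$:

1. Set $w_{i,k}=W_{i,k}/\sum_{k'}W_{i,k'}$, $\ q_i=\sum_kw_{i,k}q_{i,k}$ and $r_{i,k}=q_{i,k}-q_i$.
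2. If $J<\sqrt N$, this is a *shock period*. Draw $p_i\in\{\underline p_i,\bar p_i\}$ with mean $q_i$, and observe $d_i$. Add the variance $V_i=(q_i-\underline p_i)(\bar p_i-q_i)$ to $J$. Let $y_i$ be an endpoint of $I_i$ farthest from $q_i$.
3. Otherwise, this is a *greedy period*. Charge $p_i=q_i$, observe $d_i$, and set
$$\hat\beta=\mathrm{Proj}\Big(-\frac1J\sum_{j\text{ shock}}(p_j-q_j)d_j,\ [\underline b,\bar b]\Big),\qquad y_i=\frac{q_i}2+\frac{d_i}{2\hat\beta}.$$
4. With $z_{i,k}=\alpha r_{i,k}(y_i-q_i)$ and $\pi_{i,k}=\alpha(r_{i,k}^2/12+\nu\mu_{i,k})$, set
$$W_{i+1,k}=W_{i,k}\,(1+z_{i,k}+z_{i,k}^2-\pi_{i,k}).$$

Unlike RPS, the algorithm never moves the mean price to make room for a shock. As a result, the shock phase can be long. During that phase, the far endpoint stands in for an estimate of $u_i$, and the error this causes is at most proportional to the information gained about $b$.

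**Theorem 3.** *Let $\lambda=5\rho/\underline b$. Under the assumptions of Section 2, Algorithm 1 satisfies, for every adviser $k$,*
$$\tilde R(N)\le C(\sqrt N+\log K)+\beta\sum_{i=1}^N\mathrm E\big[(q_{i,k}-u_i)^2+\lambda\mu_{i,k}\big],$$
*where $C$ depends only on $\sigma,\underline b,\bar b$.*

### 4.1 Theoretical Analysis for General Demand Classes

Let $\bar\eta=\frac1N\sum_i\mathrm E[\mathrm{dist}(p_i^*,I_i)]$. Since $u_i\in I_i$, we have $\bar\eta\le\eta$.

**Theorem 4.** *Under the assumptions of Section 2, each bound below is achieved by Algorithm 1 with suitable advisers. The constant $C$ depends only on $\sigma,\underline b,\bar b$. In (b) and (c), the seller knows a class $\mathcal U\subseteq\mathcal U_0$ that contains $u$ and has $H(t):=\log\mathcal N(\mathcal U,t)<\infty$ for all $t>0$.*

*(a)* $\ R(N)\le C\big(\sqrt N+m\log(2BN)+N\rho\min\{\rho,\bar\eta\}\big)$.

*(b)* $\ R(N)\le C\big(\sqrt N+m\log(2BN)+\rho\,\mathfrak R_N(\mathcal U)\big)$.

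*(c) For any chosen $\delta,\gamma\in(0,1]$,*
$$\tilde R(N)\le C\Big(\sqrt N+N\delta^2+H(\delta)+\rho N\gamma+\rho\int_\gamma^1H(t)\,dt\Big).$$

Part (a) uses advisers that project an affine price onto the range. For fixed $B$, it gives regret $O(\sqrt N+m\log N)$ when $\rho=0$ or when $p_i^*$ is always admissible.

Part (b) replaces projection by the rule of Lemma 5, which uses earlier ranges to anticipate the next one. This rule does not estimate $u$ from noisy demand. That is why the regression term of (4) is absent from (3), even for small $\rho$.

Part (c) handles the true optimal price. It also avoids the logarithmic factor that the entropy bound on $\mathfrak R_N$ would give at $s=m/2$.

## 5 Conclusion

Hidden information in price ranges and misspecification each permit $O(\sqrt N)$ regret against the best linear model. Together they add a term of order $N\rho\min\{\rho,\eta,N^{-s/m}\}$, which remains even if price sensitivity is known.

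Three questions are left open. The first is to attain these rates efficiently, since our policies enumerate large families of advisers. The second is to adapt to unknown $\rho$, $\eta$ and $s$. The third concerns $0<s<m/2$. Our lower bound there holds with i.i.d. ranges that may be narrow, and also with wide ranges that depend on past features (Appendix A.2). We do not know the rate when ranges must be both i.i.d. and wide.

## A Appendix: Proofs

### A.1 Proof of Theorem 1

*Proof.* Split $[-1,1]$ into $128N$ equal cells. Let $\chi=1$ on the two outer quarters of each cell, and $\chi=-1$ on its middle half. For a sign vector $\omega$, put $S(x)=\omega_j\chi(x)$ on cell $j$, and let $f=1+S/10$. Then $u=\frac12+S/20$. The function $S$ is orthogonal to all affine functions, so the best linear model is $1-p$ and $p_i^*=\frac12$.

Let $\epsilon_i=\pm0.3$ be fair and independent of everything else. With $S_i=S(x_i)$, set
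$$I_i=\begin{cases}[0.4,\,0.6]&\text{if }\epsilon_iS_i>0,\\ [0.525,\,0.6]&\text{if }\epsilon_i<0,\ S_i=1,\\ [0.4,\,0.475]&\text{if }\epsilon_i>0,\ S_i=-1.\end{cases}$$
The listed properties follow directly. Writing $t_i=p_i-\frac12$, the regret in period $i$ is
$$t_i^2-t_i(S_i/10+\epsilon_i).$$

Draw $\omega$ uniformly at random. The event $\{\epsilon_iS_i>0\}$ has probability $\frac12$ and is independent of $(\omega,x_i)$ and the past.

If $\epsilon_iS_i<0$, then $S_i/10+\epsilon_i=-S_i/5$ and $t_iS_i\ge1/40$. The regret is at least $1/1600+1/200=9/1600$.

If $\epsilon_iS_i>0$, the regret is $t_i^2-0.4\,t_iS_i\ge-1/25$. If in addition the cell of $x_i$ has not been visited before, then $S_i$ is a fair sign given the seller's information. The conditional expected regret is then nonnegative.

A repeat visit has probability at most $1/128$. The expected regret in each period is therefore at least
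$$\frac12\cdot\frac9{1600}-\frac1{25}\cdot\frac1{128}=\frac1{400}.$$
Summing over periods, some $\omega$ has $R(N)\ge N/400$. □

### A.2 Proof of Theorem 2: Lower Bounds

*Proof.* It suffices to bound each term separately. Since $\tilde R\ge R$, a lower bound for $R$ applies to both regrets. Features are uniform on $\mathcal X$ throughout.

For laws $P_0,P_1$, a statistic $T$ and numbers $t_0,t_1$, the Bretagnolle–Huber inequality [Tsy09, Chapter 2] gives
$$\mathrm E_{P_0}(T-t_0)^2+\mathrm E_{P_1}(T-t_1)^2\ge\tfrac18(t_0-t_1)^2e^{-\mathrm{KL}(P_0\|P_1)}. \tag{5}$$

Fix a smooth even function $\phi$ supported in $(-1,1)^m$, with $\int\phi=0$ and $\max|\phi|=1$. Split $\mathcal X$ into $n^m$ equal cubes with centers $a_j$. For a sign vector $\omega$, define
$$v(x)=\gamma\,\omega_j\,\phi(n(x-a_j))\ \text{ on cube }j,\qquad u=\tfrac12+v,\qquad\beta=\underline b. \tag{6}$$
The function $v$ is orthogonal to all affine functions, so $p_i^*=\frac12$. If $\gamma\le c\min\{\eta,n^{-s}\}$ for a small enough $c\le\frac14$, then $u\in\mathcal U_s$ and $\mathrm E[v(x_i)^2]\le\eta^2$.

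**The endogeneity term.** Take $n=\lceil(2N)^{1/m}\rceil$ and $\gamma=c\min\{\rho,\eta,n^{-s}\}$, where also $c\le1/(8\underline b)$. Let $\epsilon_i=\pm\rho$ be fair and independent, and write $v_i=v(x_i)$. Set
$$I_i=\begin{cases}[\frac12-|v_i|,\ \frac12+|v_i|]&\text{if }\epsilon_iv_i\ge0,\\ [u_i,1]&\text{if }\epsilon_i<0<v_i,\\ [0,u_i]&\text{if }v_i<0<\epsilon_i.\end{cases}$$
This instance belongs to $\mathcal I(\rho,\eta,s)$. In all three cases, $(u_i-p)\epsilon_i\ge0$ for every $p\in I_i$.

Draw $\omega$ uniformly, and condition on a value of $x_i$ with $v_i\ne0$. With probability at least $\frac14$, its cube is new and the first case occurs. The range then depends only on $|v_i|$, which does not depend on $\omega$. Hence $\epsilon_i=\rho\,\mathrm{sign}(v_i)$ has mean zero given the seller's information, and
$$(u_i-p_i)\epsilon_i=\rho|v_i|+(\tfrac12-p_i)\epsilon_i$$
has conditional mean $\rho|v_i|$.

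Let $\kappa>0$ be the average of $|\phi|$ over $\mathcal X$. Then $\mathrm E|v_i|=\kappa\gamma$ and $\mathrm E[v_i^2]\le\kappa\gamma^2$. By (2), on average over $\omega$,
$$R(N)\ge N\kappa\gamma(\rho/4-\underline b\gamma)\ge N\kappa\rho\gamma/8\ge cN\rho\min\{\rho,\eta,N^{-s/m}\}.$$

The same bound holds with ranges of width at least $\frac14$ that depend on past features. Use the range $[0,1]$ in the first case and at every repeat visit. Repeat visits then contribute zero to the covariance term, and the rest of the argument is unchanged.

**The $\sqrt N$ term.** This is the uninformative price phenomenon of [KZ14]. Let $I_i=[0,1]$, let the noise be Gaussian with variance $\sigma^2$, and put $\theta=(\bar b-\underline b)N^{-1/4}$. Consider the two mean demands
$$\underline b(1-p)\qquad\text{and}\qquad\underline b(1-p)+\theta(\tfrac12-p),$$
with regrets $R_0$ and $R_1$. Both instances lie in $\mathcal I(0,0,s)$, and their optimal prices differ by at least $\theta/(4\bar b)$. The divergence between the laws of the observations is $\theta^2R_0/(2\sigma^2\underline b)$.

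If $R_0\le\sqrt N$, this divergence is bounded by a constant. Applying (5) to each $p_i$ then gives $R_0+R_1\ge cN\theta^2$. In either case, $\max\{R_0,R_1\}\ge c\sqrt N$.

**The last term of (4).** Use (6) with $n=\lceil N^{1/(2s+m)}\rceil$, $\gamma=c\min\{\eta,n^{-s}\}$, ranges $[0,1]$ and the same Gaussian noise. Flipping one sign changes the law of the observations by a divergence of at most $8\underline b^2\gamma^2Nn^{-m}/\sigma^2\le C$.

Condition on $x_i=x$, and pair the sign vectors that differ only on the cube of $x$. By (5), the average over $\omega$ of $\mathrm E[(p_i-u_i)^2\mid x_i=x]$ is at least $c\,v(x)^2$. Integrating over $x$ and summing over $i$ gives $\tilde R(N)\ge cN\gamma^2$ for some $\omega$. □

### A.3 Proof of Theorem 3

*Proof.* Fix $k$. Write $r_i=r_{i,k}$, $\mu_i=\mu_{i,k}$ and
$$\bar\mu_i=\sum_{k'}w_{i,k'}\mu_{i,k'},\qquad g_i=\sum_{k'}w_{i,k'}g_{i,k'}.$$
Then $|q_i-g_i|\le\bar\mu_i$, and $g_i$ is determined by $(\mathcal F_{i-1},x_i)$. The type of period $i$ is determined by $\mathcal F_{i-1}$, and so is $\hat\beta$ in a greedy period. The variances in shock periods sum to at most $\sqrt N+\frac14$.

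Given $(\mathcal F_{i-1},x_i,I_i)$, the shock has mean zero and is independent of $\epsilon_i$. By (1),
$$\mathrm E[(u_i-p_i)\epsilon_i]=\mathrm E[(g_i-q_i)\epsilon_i]\le\rho\,\mathrm E[\bar\mu_i].$$
Since $\rho\le\beta\nu$, Eq (2) gives
$$\tilde R(N)\le C\sqrt N+\beta\,\mathrm E\sum_i\big[(q_i-u_i)^2+\nu\bar\mu_i\big]. \tag{7}$$

**Step 1: estimating $\beta$.** Let $\zeta_i=(p_i-q_i)d_i+\beta V_i$ in shock periods, and $\zeta_i=0$ otherwise. We have $d_i=\beta(2u_i-q_i)+\epsilon_i-\beta(p_i-q_i)$, so $\mathrm E_i[\zeta_i]=0$. In shock periods,
$$\mathrm E_i[\zeta_i^2]\le\mathrm E_i[(p_i-q_i)^2d_i^2]\le(8\bar b^2+2\sigma^2)V_i.$$
Orthogonality of martingale differences yields $\mathrm E[(\sum_i\zeta_i)^2]\le C\sqrt N$.

If a greedy period occurs, then $J\ge\sqrt N$, and the estimate before projection equals $\beta-\sum_i\zeta_i/J$. Hence
$$\mathrm E\sum_{i\text{ greedy}}(\hat\beta-\beta)^2\le C\sqrt N. \tag{8}$$

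**Step 2: the weights.** In both types of period, $\mathrm E_i[(y_i-q_i)^2]\le G^2$. Thus $\mathrm E_i[z_{i,k'}^2]\le\alpha r_{i,k'}^2/12$ for every $k'$. Also $0\le\pi_{i,k'}\le\frac14$, because $\nu\le G$. Every update factor is therefore at least $\frac12$.

Let $W_i=\sum_{k'}W_{i,k'}$. Since $\sum_{k'}w_{i,k'}z_{i,k'}=0$ and $\log t\le t-1$,
$$\mathrm E_i[\log(W_{i+1}/W_i)]\le-\alpha\nu\bar\mu_i .$$

For every real $z$, we have $\log(1+z+z^2)\ge z-z^2$. For $z\ge-\frac12$, this follows from $\log(1+z)\ge z-z^2$. For $z<-\frac12$, the right side is below $-\frac34$ and the left side is at least $\log\frac34$. The logarithm is 2-Lipschitz on $[\frac12,\infty)$, so
$$\mathrm E_i\Big[\log\frac{W_{i+1,k}}{W_{i,k}}\Big]\ge\mathrm E_i[z_{i,k}-z_{i,k}^2-2\pi_{i,k}]\ge\alpha\,\mathrm E_i\big[r_i(y_i-q_i)-r_i^2/4-2\nu\mu_i\big].$$
Using $W_{N+1,k}\le W_{N+1}$ and $W_1=K$, we obtain
$$\mathrm E\sum_ir_i(y_i-q_i)\le\frac{\log K}\alpha+\mathrm E\sum_i\big[r_i^2/4+2\nu\mu_i-\nu\bar\mu_i\big]. \tag{9}$$

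**Step 3: replacing $y_i$ by $u_i$.** In a shock period, suppose by symmetry that $y_i=\bar p_i$. Then $a:=q_i-\underline p_i$ is at most $a':=\bar p_i-q_i$. We have $r_i\ge-a$, and $0\le y_i-u_i\le a+a'$ because $u_i\in I_i$. Therefore
$$r_i(u_i-y_i)\le a(a+a')\le2V_i .$$

In a greedy period,
$$y_i=u_i+e_i+\frac{\epsilon_i}{2\hat\beta},\qquad e_i=\frac{(\beta-\hat\beta)(2u_i-q_i)}{2\hat\beta},\qquad|e_i|\le\frac{|\hat\beta-\beta|}{\underline b}.$$
For the term $e_i$, use $-r_ie_i\le r_i^2/4+e_i^2$.

For the noise term, note that $r_i$ differs by at most $\mu_i+\bar\mu_i$ from $g_{i,k}-g_i$, which is determined by $(\mathcal F_{i-1},x_i)$. By (1),
$$\mathrm E\Big[-\mathbf 1\{i\text{ greedy}\}\frac{r_i\epsilon_i}{2\hat\beta}\Big]\le\frac\nu2\,\mathrm E[\mu_i+\bar\mu_i].$$
Together with (8), these bounds give
$$\mathrm E\sum_ir_i(u_i-y_i)\le C\sqrt N+\mathrm E\sum_i\big[r_i^2/4+\tfrac\nu2(\mu_i+\bar\mu_i)\big]. \tag{10}$$

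Add (9) and (10), multiply by two, and use the identity $2r_i(u_i-q_i)-r_i^2=(q_i-u_i)^2-(q_{i,k}-u_i)^2$. The result is
$$\mathrm E\sum_i\big[(q_i-u_i)^2+\nu\bar\mu_i\big]\le C(\sqrt N+\log K)+\mathrm E\sum_i\big[(q_{i,k}-u_i)^2+5\nu\mu_i\big].$$
Substituting into (7) completes the proof. □

### A.4 Proof of Theorem 4

*Proof.* Take a $1/N$-net, in the $\ell_1$ norm, of the ball of radius $B$ in $\mathbb R^{m+1}$, with at most $(1+2BN)^{m+1}$ points. Let $\mathcal L$ consist of the corresponding affine functions, truncated to $[0,1]$. Some $\ell\in\mathcal L$ satisfies, for all $i$,
$$(\ell(x_i)-u_i)^2\le(p_i^*-u_i)^2+2/N,\qquad\mathrm{dist}(\ell(x_i),I_i)\le\mathrm{dist}(p_i^*,I_i)+1/N. \tag{11}$$

(a) For each $\ell\in\mathcal L$, use the adviser with forecast $\ell(x_i)$ and quote $q_i=\mathrm{Proj}(\ell(x_i),I_i)$. Its revision is $\mu_i=\mathrm{dist}(\ell(x_i),I_i)$. The quote lies between $\ell(x_i)$ and $u_i$, so
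$$(q_i-u_i)^2+\lambda\mu_i-(\ell(x_i)-u_i)^2\le\lambda\mu_i-\mu_i^2\le\min\{\lambda^2/4,\ \lambda\mu_i\}.$$
Theorem 3, (11) and (2) give the claim.

For (b) and (c), we first reduce to a finite class. Choose a finite $\mathcal U'\subseteq\mathcal U$ that approximates every member of $\mathcal U$ within $1/N$, and let $h\in\mathcal U'$ approximate $u$. Give the advisers of Lemmas 5 and 6 the widened ranges $(I_i+[-\frac1N,\frac1N])\cap[0,1]$, which contain $h(x_i)$. Then project their quotes onto $I_i$.

Each quote moves by at most $1/N$. Making this change and replacing $h$ by $u$ costs at most $6+\lambda$ in the sums below. An adviser with no function consistent with the ranges so far forecasts $0$ and quotes $\underline p_i$ from that point on.

(b) If $\rho=0$, use (a). Otherwise, for each $\ell\in\mathcal L$, use the adviser of Lemma 5 with $\mathcal A=\mathcal U'$. It satisfies
$$\sum_i\big[(q_i-u_i)^2+\lambda\mu_i\big]\le\sum_i(\ell(x_i)-u_i)^2+\lambda\mathfrak R_N(\mathcal U)+6+\lambda .$$
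Apply Theorem 3, (11) and (2).

(c) Partition $\mathcal U'$ into at most $e^{H(\delta)}$ sets of diameter at most $\delta$, and use the adviser of Lemma 6 for each set. For the set containing $h$,
$$\sum_i\big[(q_i-u_i)^2+\lambda\mu_i\big]\le N\delta^2+\lambda\Big(N\gamma+\int_\gamma^1H(t)\,dt\Big)+6+\lambda .$$
Apply Theorem 3. □

### A.5 Proof of Theorem 2: Upper Bounds

*Proof.* We use two published estimates. For $s>0$, the class $\mathcal U_s$ has $H(t)\le Ct^{-m/s}$ on $(0,1]$ [KT61]. For any class with values in $[0,1]$ and any $\gamma\in(0,1]$,
$$\mathfrak R_N(\mathcal U)\le4N\gamma+12\sqrt N\int_\gamma^1\sqrt{H(t)}\,dt. \tag{12}$$
This is the entropy integral bound in [RST15, Section 3], since a sup-norm cover is also a sequential cover.

If $s\ge m/2$, then $H(t)\le Ct^{-2}$. Theorem 4(c) with $\delta=N^{-1/4}$ and $\gamma=N^{-1/2}$ gives $R(N)\le\tilde R(N)\le C\sqrt N$. This proves both upper bounds.

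Now let $s<m/2$, and put $\gamma=N^{-s/m}$ and $\delta=N^{-s/(2s+m)}$, so that $\gamma\le\delta$. Theorem 4(a) gives
$$R(N)\le C(\sqrt N+N\rho\min\{\rho,\eta\}),$$
which proves (3) for $s=0$. For $s>0$, Eq (12) gives $\mathfrak R_N(\mathcal U_s)\le CN\gamma$, so Theorem 4(b) yields $R(N)\le C(\sqrt N+N\rho\gamma)$. Choosing the policy with the smaller bound proves (3).

If $\eta\le\delta$, then (4) follows from (3) and $\tilde R(N)\le R(N)+\bar bN\eta^2$. If $\eta>\delta$, then $s>0$, and Theorem 4(c) gives
$$\tilde R(N)\le C(\sqrt N+N\delta^2+N\rho\gamma).$$
Since $\gamma<\eta$ and $\rho\gamma\le\rho\min\{\rho,\gamma\}+\delta^2$, this proves (4). □

### A.6 Lemmas

Both lemmas hold for arbitrary sequences of features and ranges. Throughout, $\mathcal A\subseteq\mathcal U_0$ is finite and nonempty, and
$$\mathcal A_i=\{h\in\mathcal A:\ h(x_j)\in I_j\text{ for all }j\le i\}.$$
We may assume that $\mathcal A_N$ is nonempty, since otherwise there is nothing to prove.

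**Lemma 5** (Projection with small revisions). *For every $\ell\in\mathcal U_0$ and $\lambda>0$, there is an adviser such that every $h\in\mathcal A_N$ satisfies*
$$\sum_{i=1}^N\big[(q_i-h(x_i))^2-(\ell(x_i)-h(x_i))^2+\lambda|q_i-g_i|\big]\le\lambda\,\mathfrak R_N(\mathcal A).$$

*Proof.* For a function $\Lambda:\mathcal A\to\mathbb R\cup\{-\infty\}$ that is finite somewhere, define
$$\Psi_n(\Lambda)=\sup_{\mathbf x}\ \mathrm E\max_{h\in\mathcal A}\Big[\Lambda(h)+\lambda\sum_{j=1}^n\xi_jh(\mathbf x_j)\Big].$$
The functional $\Psi_n$ is convex and monotone, and $\Psi_n(\Lambda+t)=\Psi_n(\Lambda)+t$ for constants $t$.

Write $\ell_i=\ell(x_i)$. For $h\in\mathcal A_i$, let
$$\Lambda_i(h)=\sum_{j\le i}\big[(q_j-h(x_j))^2-(\ell_j-h(x_j))^2\big],$$
and let $\Lambda_i(h)=-\infty$ otherwise. In period $i$, put $n=N-i$ and define
$$\psi^0(z)=\Psi_n\big(h\mapsto\Lambda_{i-1}(h)+z(h(x_i)-\ell_i)\big).$$
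Define $\psi(z)$ in the same way, but with the value $-\infty$ for all $h\notin\mathcal A_i$.

Both functions are finite and convex, and $\psi\le\psi^0$. By monotonicity and the rule for constants, the difference quotients of $\psi^0$ lie in $[0,1]-\ell_i$, and those of $\psi$ lie in $I_i-\ell_i$.

The adviser announces
$$g_i=\ell_i+\frac{\psi^0(\lambda)-\psi^0(-\lambda)}{2\lambda},\qquad q_i=\ell_i+v,\quad\text{where }v=\arg\min_{t\in\mathbb R}\{t^2+\psi(-2t)\}.$$
The forecast lies in $[0,1]$ and does not use $I_i$. The optimality condition for $v$ is $v\in\partial\psi(-2v)$. Hence $v\in I_i-\ell_i$, and the quote is admissible.

Since $(q_i-h(x_i))^2-(\ell_i-h(x_i))^2=v^2-2v(h(x_i)-\ell_i)$, we have
$$\Psi_n(\Lambda_i)=v^2+\psi(-2v).$$
Choosing $\mathbf x_1=x_i$ in the definition of $\Psi_{n+1}$ gives
$$\Psi_{n+1}(\Lambda_{i-1})\ge\tfrac12\big[\psi^0(\lambda)+\psi^0(-\lambda)\big].$$
For either choice of sign, the definition of $g_i$ and the subgradient inequality now yield
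$$\Psi_{n+1}(\Lambda_{i-1})\pm\lambda(g_i-\ell_i)\ge\psi^0(\pm\lambda)\ge\psi(\pm\lambda)\ge\psi(-2v)+v(\pm\lambda+2v)\ge\Psi_n(\Lambda_i)\pm\lambda v .$$
Thus $\Psi_{n+1}(\Lambda_{i-1})\ge\Psi_n(\Lambda_i)+\lambda|q_i-g_i|$. Sum over $i$, and use $\Psi_N(\Lambda_0)=\lambda\mathfrak R_N(\mathcal A)$ and $\Psi_0(\Lambda_N)=\max_h\Lambda_N(h)$. □

**Lemma 6** (Entropy potential, after [DMM26]). *Suppose that $\mathcal A$ has sup-norm diameter at most $\delta$, and let $\gamma\in(0,1]$. There is an adviser such that, for every $h\in\mathcal A_N$, we have $|q_i-h(x_i)|\le\delta$ for all $i$, and*
$$\sum_{i=1}^N|q_i-g_i|\le N\gamma+\int_\gamma^1\log\mathcal N(\mathcal A,t)\,dt .$$

*Proof.* For nonempty $\mathcal S\subseteq\mathcal A$, let $\Phi(\mathcal S)=\int_\gamma^1\log\mathcal N(\mathcal S,t)\,dt$. Fix a period $i$. For nonempty $\mathcal S\subseteq\mathcal A_{i-1}$, let $T(\mathcal S)$ be the convex hull of $\{h(x_i):h\in\mathcal S\}$, and put
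$$\Delta(\mathcal S)=\Phi(\mathcal A_{i-1})-\Phi(\mathcal S)\ge0.$$

Suppose that $T(\mathcal S)$ and $T(\mathcal S')$ are at distance $d$. For $t<d$, no set of diameter at most $t$ meets both $\mathcal S$ and $\mathcal S'$. Hence
$$\mathcal N(\mathcal S,t)+\mathcal N(\mathcal S',t)\le\mathcal N(\mathcal A_{i-1},t),$$
and so $\mathcal N(\mathcal S,t)\,\mathcal N(\mathcal S',t)\le\mathcal N(\mathcal A_{i-1},t)^2/4$. Taking logarithms and integrating gives $\Delta(\mathcal S)+\Delta(\mathcal S')\ge d-\gamma$.

Widen each interval $T(\mathcal S)$ by $\Delta(\mathcal S)+\gamma$ on both sides. The widened intervals intersect pairwise, and each of them meets $T(\mathcal A_{i-1})$. Pairwise intersecting compact intervals have a common point. Let $g_i$ be the smallest point of $T(\mathcal A_{i-1})$ that lies in all the widened intervals, and let $q_i=\mathrm{Proj}(g_i,I_i)$.

Since $T(\mathcal A_i)\subseteq I_i$,
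$$|q_i-g_i|\le\Phi(\mathcal A_{i-1})-\Phi(\mathcal A_i)+\gamma,$$
and summing over $i$ proves the bound on revisions. Finally, $h(x_i)$ lies in both $I_i$ and $T(\mathcal A_{i-1})$, so $|q_i-h(x_i)|\le|g_i-h(x_i)|\le\delta$. □
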